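# Reliability Function of Noiseless Energy Harvesting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast the error probability can decay when the encoder is powered by energy harvesting (EH). The model has finite alphabets, a single cost-free symbol and a battery of any finite size. The energy arrivals are i.i.d., vanish with positive probability, and are known causally to the encoder only. For a noiseless channel, we prove that the reliability function equals the sphere-packing exponent at every rate. The same holds for a noisy channel with feedback if the cost-free symbol always produces the same output. In the noiseless case, the exponent is approached by linear-time codes with no undetected errors, and these codes also give the threshold for streaming with exponentially decaying delay. The exponent is expressed through a limit of finite convex programs with an explicit error bound. For the binary EH channel with a unit battery, $O(N^2)$ variables give an error of $O(\ln N/N)$. For the noiseless binary channel with Bernoulli arrivals and battery size $B$, the exponent at a small rate $R$ falls below its zero-rate value by $(1+o(1))R\,(B\ln\frac1R/\ln\ln\frac1R)^{1/B}$.

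**Index Terms**—channels with feedback, convex optimization, energy harvesting, finite-state channel, reliability function.

## I. Introduction

An energy-harvesting (EH) encoder pays for its symbols from a battery that is charged at random. The resulting input constraint has memory and is hidden from the decoder. With an infinite battery, the capacity is that of an average power constraint [1]. With a finite battery, multi-letter expressions and constant-gap approximations are known [2], [3].

The simplest finite-battery model is the noiseless binary EH channel (BEHC) with a unit battery, which Tutuncuoglu, Ozel, Yener and Ulukus [4] reduced to a timing channel. Shemuel, Sabag and Permuter [5] computed its capacity to any precision by convex optimization. Their starting point is that the encoder of a noiseless channel knows the outputs, so the theory of finite-state channels with feedback [6] applies. They list coding schemes and broader EH models as open directions.

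Capacity does not describe the main risk of harvesting, which is a long period without energy. Such a *drought* can defeat any code, so the zero-error capacity is zero even without noise. For a given rate and deadline, the relevant quantity is the *reliability function*, the best exponent of the error probability. Finite-blocklength bounds have been derived for an infinite battery, e.g., in [7]. To our knowledge, the reliability function of the BEHC was not known. The classical random-coding and sphere-packing bounds [8] meet only above a critical rate.

In this work, we determine the reliability function at all rates for noiseless EH channels with any finite battery, under the i.i.d. model of Section II. We use the free feedback identified in [5] for coding. The decoder proposes candidate messages, and the encoder rejects each false one by sending energy. Rejections are delayed only by droughts, which no code can avoid, and so they cost nothing in the exponent. The argument also covers noisy channels with feedback in which the cost-free symbol is received without noise. A matching converse holds for every discrete memoryless channel (DMC), with or without feedback.

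The closest results concern memoryless channels with feedback. Lapidoth [9] found the reliability function of the Poisson channel without dark current. Sahai [10] combined list decoding with error-free control bits when the zero-error feedback capacity is positive, and a related scheme appears in [11]. Our code follows the same plan, but its control signals have unbounded delay. Testing a hypothesis by an output that is impossible under it goes back to Burnashev [12], and sequential threshold decoding is analyzed in [13]. Our converse applies Haroutunian's change of measure [14] to long blocks, as in [15], and mixes output distributions over several orders, as in Nakiboğlu's treatment of Augustin's method [16]. The recent preprint [17] studies fixed-length feedback reliability for DMCs. Our channels have input-dependent memory, and we do not use its results.

Section II defines the model, and Section III states the results. Section IV develops the convex programs. Section V proves the coding theorems, and Section VI treats the dependence on the battery size. Section VII concludes.

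## II. Preliminaries and the Channel Model

### A. Notation and Definitions

Logarithms are natural, and rates are in nats per slot. We write $x^n=(x_1,\dots,x_n)$ and $[a:b]=\{a,\dots,b\}$. Relative entropy is $D(\cdot\|\cdot)$, with numbers standing for Bernoulli laws, and $H(\cdot)$ is the binary entropy function. Throughout, $\rho>0$ and $\alpha=1/(1+\rho)$.

### B. The Energy-Harvesting Communication Model

The battery size is an integer $B\ge1$. The finite input alphabet $\mathcal X$ has at least two symbols. The *idle* symbol $0$ costs $c(0)=0$, and every other symbol has a cost $c(x)\in[1:B]$. The arrivals $A_i$ are i.i.d. on a finite set of nonnegative integers, with
$$r\triangleq P(A_i=0)\in(0,1),\qquad \lambda\triangleq\ln(1/r).$$
The battery starts at $S_0=0$ and obeys
$$c(X_i)\le S_{i-1},\qquad S_i=\min\{S_{i-1}-c(X_i)+A_i,\;B\}.\tag{1}$$

The inputs pass through a DMC $W(y|x)$, and the decoder sees only the outputs. The channel is *noiseless* if $Y_i=X_i$. It has *no false alarms* if $W(y_0|0)=1$ for some output $y_0$. An example is the Z-channel, in which a transmitted pulse may be lost.

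An $n$-slot *strategy from level $b$* is a sequence of maps $x_i=u_i(a^{i-1})$ that always satisfies (1) when $S_0=b$. With feedback, the maps may also depend on $y^{i-1}$. We write $W_u$ for the law of $Y^n$ under the strategy $u$. A strategy from level $b$ is also a strategy from any higher level. On a noiseless channel, feedback does not change the set of laws $W_u$.

A code consists of $M$ strategies from level $0$ and a decoder. Let $P_e(n,R)$ be the least average error probability with $M=\lceil e^{nR}\rceil$. The lower and upper limits of $-\frac1n\ln P_e(n,R)$ are denoted by $\underline E(R)$ and $\overline E(R)$. When they agree, their common value is the reliability function $E(R)$.

The *BEHC with battery $B$* is the noiseless channel with $\mathcal X=\{0,1\}$, $c(x)=x$ and Bernoulli($\eta$) arrivals, so that $r=1-\eta$. The channel of [4], [5] is the case $B=1$.

### C. Preliminary on the Gallager Function

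An *ensemble* is a probability mass function $P$ on a finite family of laws $\{W_u\}$. Define
$$\mu(y)\triangleq\sum_uP(u)W_u(y)^\alpha,\qquad G\triangleq\sum_y\mu(y)^{1+\rho}.\tag{2}$$
Let $G_n(\rho,b)$ be the minimum of $G$ over ensembles of $n$-slot strategies from level $b$, with $G_0(\rho,b)=1$. This is a finite convex program. We write $G_n(b)$ when $\rho$ is fixed. The following elementary facts are proved in the Appendix.

**Lemma 1.** *Every ensemble has the following properties.*

*(a) $G\le1$, and $G$ is nonincreasing in $\rho$.*

*(b) If the output is a pair $(Y,Z)$, then $G_{Y,Z}\le G_Y\le|\mathcal Z|^\rho\,G_{Y,Z}$, where the subscript indicates what is observed.*

*(c) If each $W_u$ is a mixture of laws from a finite family $\mathcal F$, then some ensemble on $\mathcal F$ has a function $\mu$ that is pointwise no larger.*

*(d) If $W_u(\mathcal D)\ge\delta$ for all $u$, then $G\ge\delta|\mathcal D|^{-\rho}$.*

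*(e) Let the output be $(Y,Z)$, and let each conditional law $W_u(\cdot|y)$ be a mixture of laws from a finite family $\mathcal F_y$. Then $G_{Y,Z}\ge\sum_y\mu(y)^{1+\rho}G^*_y$, where $\mu$ is computed for $Y$ alone and $G^*_y$ is the minimum of $G$ over ensembles on $\mathcal F_y$.*

## III. Main Results

Define
$$E_0(\rho)\triangleq\lim_{n\to\infty}-\frac1n\ln G_n(\rho,0),\qquad E_{\rm sp}(R)\triangleq\sup_{\rho>0}\{E_0(\rho)-\rho R\}.\tag{3}$$
The strategies in (3) use feedback exactly when the codes do. The first theorem places no condition on the DMC.

**Theorem 1 (Sphere-Packing Bound).** *For every DMC, with or without feedback, the limit in (3) exists, is nondecreasing in $\rho$, and is at most $\lambda$. For every $n\ge1$,*
$$0\le E_0(\rho)+\frac1n\ln G_n(\rho,0)\le\frac{\lambda B+(B+1)(1+\rho)\ln(n|\mathcal X|)}{n}.\tag{4}$$
*Moreover, for every $R>0$,*
$$\sup_{0<\rho\le1}\{E_0(\rho)-\rho R\}\le\underline E(R)\le\overline E(R)\le E_{\rm sp}(R).\tag{5}$$

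The proof is given in Sections IV-A and V-A. Our main result, proved in Section V-B, removes the restriction $\rho\le1$.

**Theorem 2 (Reliability at All Rates).** *Suppose that the channel is noiseless, or that it has no false alarms and feedback is available. Then, for every battery size and every $R>0$,*
$$E(R)=E_{\rm sp}(R).$$

For noiseless channels we obtain more. A variable-length code is *zero-error* if the decoder, after a time $\tau$ determined by the outputs, knows the message with certainty.

We also consider streaming, in which the $j$th of a sequence of independent fair bits reaches the encoder at the end of slot $\lceil j\ln2/R\rceil$. Following [18], call the *delay exponent* $\gamma>0$ achievable at rate $R$ if some encoder, decoder and constant $K$ have the following property. For all $n\ge d\ge0$, the probability that the decoder at time $n$ errs on some bit that arrived by time $n-d$ is at most $Ke^{-\gamma d}$.

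**Theorem 3 (Zero-Error Codes and Streaming).** *Let the channel be noiseless.*

*(a) For every $\rho$ and every $0<s<E_0(\rho)$, there is a constant $K_0$ such that, for every $M$, some zero-error code with $M$ messages and a finite-state encoder and decoder satisfies $\mathbb E e^{s\tau}\le K_0M^\rho$ for each message.*

*(b) Every exponent below $E(R)$ is achieved at rate $R$ by fixed-length codes with linear-time encoding and decoding and no undetected errors.*

*(c) The delay exponent $\gamma$ is achievable at rate $R$ if $E_0(\gamma/R)>\gamma$. It is not achievable if $E_0(\gamma/R)<\gamma$.*

The proof is given in Section V-C.

The programs in (4) grow rapidly with $n$. For the unit battery they can be replaced by small ones. Let $\mathcal P_N$ be the set of unit flows from node $0$ to node $N$. These are the arrays $f(a,t)\ge0$, $0\le a<t\le N$, with outflow $1$ at node $0$ and with inflow equal to outflow at nodes $1,\dots,N-1$. Put
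$$\mu_t(f)\triangleq\sum_{a<t}f(a,t)(r^a-r^t)^\alpha,$$
$$F_N(s)\triangleq\min_{f\in\mathcal P_N}\ \sum_{t=1}^Ne^{st}\mu_t(f)^{1+\rho}+e^{sN}r^N.\tag{6}$$

**Theorem 4 (Convex Bounds for the BEHC).** *For the BEHC with $B=1$ and every $N\ge1$, the equation $F_N(s)=1$ has a unique root $s_N$, and*
$$s_N\le E_0(\rho)\le s_N+\frac{\ln(2N+2)+\rho\ln(1+\rho N)}{N}.\tag{7}$$

The proof is given in Section IV-B. Problem (6) is convex and has $N(N+1)/2$ variables, and the gap in (7) does not depend on $\eta$. The index $t$ plays the role of the $Q$-graph node in [5]. The difference $t-a$ plays the role of its auxiliary variable, the time since the last attempt to send a $1$.

The last theorem, proved in Section VI, shows how the battery size enters.

**Theorem 5 (Battery Size).** *Consider the BEHC with battery $B$.*

*(a) For fixed $B$ and $\eta$, as $R\to0$,*
$$E(R)=\lambda-(1+o(1))\,R\left(\frac{B\ln(1/R)}{\ln\ln(1/R)}\right)^{1/B}.$$

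*(b) For $0<q<\eta\le1/2$ and $R=H(q)$, we have $E(R)\to D(q\|\eta)$ as $B\to\infty$.*

Thus no finite battery improves the zero-rate exponent $\lambda$, but each additional unit changes the order of the low-rate loss. The proof also gives $E_0(1)<\lambda$ for these channels. The random-coding bound in (5) is therefore strictly suboptimal at low rates.

## IV. Convex Optimization Formulations

### A. Convex Bounds for a General Battery

For capacity, the initial battery level is irrelevant because the encoder can wait for a full charge [3, Prop. 1]. For exponents this needs more care, since a long wait is only exponentially unlikely. We show that a full battery is exposed to droughts with the same exponent. The argument has three steps.

*Step 1: Concatenation.* Using independent ensembles on consecutive blocks gives
$$G_{n+k}(0)\le G_n(0)G_k(0).\tag{8}$$
Given the history of the first $n$ slots, the remainder of any strategy is a strategy from level $B$, driven by fresh arrivals and noise. Given only the first $n$ outputs, its output law is therefore a mixture of such laws. Lemma 1(e) yields
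$$G_{n+k}(B)\ge G_n(B)G_k(B).\tag{9}$$

*Step 2: Droughts.* We claim that, for $t\ge1$,
$$G_t(B)\ge r^t(t|\mathcal X|)^{-B\rho}.\tag{10}$$
Write $Y_i=\Phi_i(X_i)$ with i.i.d. random maps $\Phi_i$, and reveal $(\Phi^t,X^t)$. By Lemma 1(b), this does not increase $G$. The law of $\Phi^t$ does not depend on the strategy, so the new value is the average over $\Phi^t$ of the value for the output $X^t$.

With probability $r^t$ no energy arrives, and then $X^t$ has at most $B$ non-idle symbols. There are at most $(t|\mathcal X|)^B$ such words, so Lemma 1(d) gives (10).

*Step 3: Waiting.* Starting from level $0$, let the encoder idle for $T$ slots, where $T$ is the smaller of $n$ and the time needed to fill the battery. When $T=t$, it continues with an optimal ensemble for $G_{n-t}(B)$. If $T$ is revealed, this ensemble has value $\sum_tP(T=t)G_{n-t}(B)$.

The event $T=t$ requires fewer than $B$ nonzero arrivals in the first $t-1$ slots, so $P(T=t)\le t^{B-1}r^{t-B}$. Hence
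$$
\begin{aligned}
G_n(0)&\overset{(a)}\le n^\rho\sum_{t=1}^nt^{B-1}r^{t-B}G_{n-t}(B)\\
&\overset{(b)}\le n^{\rho+B-1}r^{-B}(n|\mathcal X|)^{B\rho}\sum_{t=1}^nG_t(B)G_{n-t}(B)\\
&\overset{(c)}\le r^{-B}(n|\mathcal X|)^{(B+1)(1+\rho)}G_n(B).
\end{aligned}\tag{11}
$$
Here (a) uses Lemma 1(b), (b) uses (10), and (c) uses (9).

By (8), (9) and Fekete's lemma, $-\frac1n\ln G_n(0)$ converges to its supremum, and $-\frac1n\ln G_n(B)$ converges to its infimum. Since $G_n(B)\le G_n(0)$, (11) shows that the two limits agree and proves (4). Monotonicity follows from Lemma 1(a), and $E_0(\rho)\le\lambda$ follows from (10). ∎

### B. Convex Bounds for the BEHC: Proof of Theorem 4

The function $F_N$ is positive and continuous, and $F_N(s+\delta)\ge e^\delta F_N(s)$ for $\delta\ge0$. It therefore has a unique root $s_N$.

As in [5], an *attempt* sends a $1$ if the battery is charged and a $0$ otherwise. In both cases the battery is empty just before the arrival of that slot.

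*Lower bound.* An optimal flow for $F_N(s_N)$ gives the edge probabilities of a random path $0<t_1<\dots<t_k=N$. Use such paths in cycles. In each cycle, the encoder attempts at the slots of an independently drawn path. The cycle ends at the first success, or at slot $N$.

If the path uses the edge $(a,t)$, the first success occurs at $t$ with probability $r^a-r^t$. Every path fails entirely with probability $r^N$. Lemma 1(a), applied to one cycle, shows that $F_N(0)\le1$, so $s_N\ge0$.

Let $g_n\le1$ be the value of $G$ for this ensemble over $n$ slots. The outputs determine the cycle boundaries, so $\mu$ factors over cycles, and
$$g_n=\sum_{t=1}^N\mu_t(f)^{1+\rho}g_{n-t}+r^Ng_{n-N},\qquad n\ge N.$$
By induction, $g_n\le e^{s_N(N-n)}$. From level $0$, the first cycle can begin after one idle slot. Thus $G_{n+1}(0)\le g_n$, and $E_0(\rho)\ge s_N$.

*Upper bound.* We first reduce arbitrary strategies to paths.

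**Lemma 2.** *For every $n\ge1$ there is a flow $f\in\mathcal P_n$ with*
$$G_n(0)\ge\sum_{t=1}^n\mu_t(f)^{1+\rho}G_{n-t}(0).$$

*Proof.* Number the slots $0,\dots,n-1$, so that slot $0$ is necessarily idle. Let $T$ be the slot of the first $1$, with $T=n$ if there is none, and let $p_u$ be its law under $u$. After a $1$ in slot $t$, the encoder is in the same position as after slot $0$. For an optimal ensemble, Lemma 1(e) therefore gives
$$G_n(0)\ge\sum_{t=1}^n\Big(\sum_uP(u)p_u(t)^\alpha\Big)^{1+\rho}G_{n-t}(0).$$

Fix $u$ and $t\in[1:n-1]$. The event that $T\ge t$ and the battery is charged in slot $t$ has probability $P(T\ge t)-r^t$. This number is positive and at least $p_u(t)$. Consider the policy that attempts in each slot $t$ independently with probability $p_u(t)/(P(T\ge t)-r^t)$. By induction on $t$, it reproduces $p_u$.

Hence $p_u$ is a mixture of laws of deterministic sets of attempt times. Adding the nodes $0$ and $n$ turns each set into a path. If the path uses the edge $(a,t)$, its law assigns $t$ the probability $r^a-r^t$ when $t<n$, and $r^a\ge r^a-r^n$ when $t=n$. Lemma 1(c) completes the proof. ∎

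Let $\delta\ge1/N$ be the gap in (7). If $E_0(\rho)\le\delta$, there is nothing to prove. Otherwise, take $\delta\le s<E_0(\rho)$. Then $e^{sn}G_n(0)\to0$, so there is an $n\ge N$ at which this sequence is no larger than all its earlier terms. For that $n$, Lemma 2 gives a flow with
$$\sum_{t=1}^ne^{st}\mu_t^{1+\rho}\le1.$$

Redirect every edge $(a,t)$ with $a<N\le t$ to node $N$, and discard the edges leaving nodes $N,N+1,\dots$. The result is a flow $f'\in\mathcal P_N$ with $\mu_t(f')=\mu_t$ for $t<N$ and $\mu_N(f')\le\sum_{t\ge N}\mu_t$. By Hölder's inequality,
$$e^{sN}\mu_N(f')^{1+\rho}\le e^{sN}\Big(\sum_{t\ge N}e^{-st/\rho}\Big)^\rho\le(1+\rho/s)^\rho\le(1+\rho N)^\rho.$$
Also $e^{sN}r^N\le1$, because $s<\lambda$. Therefore
$$F_N(s-\delta)\le e^{-\delta}+2e^{-\delta N}(1+\rho N)^\rho\le\frac N{N+1}+\frac1{N+1}=1.$$
Thus $s\le s_N+\delta$. Letting $s\uparrow E_0(\rho)$ proves (7). ∎

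## V. Proofs of Main Results

### A. Proof of Theorem 1: Sphere-Packing Bound

It remains to prove (5). Gallager's bound [8, Th. 5.6.1] states that $M$ independent draws from an ensemble have expected maximum-likelihood error probability at most $M^\rho G$, for $\rho\le1$. Applied to $n$-slot strategies, it gives the first inequality. The converse has three steps.

Fix $0<R_1<R$ and $\epsilon>0$, and put $\xi=E_{\rm sp}(R_1)+\epsilon(1+R_1)$. Choose an integer $J$ such that $R_2\triangleq R_1+\xi/(J\epsilon)<R$, and let $\rho_j=j\epsilon$. By Section IV-A, there is a block length $\ell$ such that
$$-\ln G_\ell(\rho_j,B)+\rho_j\ln(J+1)\le\ell\,(E_0(\rho_j)+\epsilon),\qquad j\in[1:J].\tag{12}$$
Let $\mathcal W$ be the convex hull of the output laws of $\ell$-slot strategies from level $B$.

*Step 1: One output law for all orders.* Let $\mu$ belong to an optimal ensemble for $G=G_\ell(\rho,B)$. Differentiating (2) in the direction of a strategy $u$ gives $\sum_yW_u(y)^\alpha\mu(y)^\rho\ge G$. By concavity, this extends to every $\widetilde W\in\mathcal W$. With $Q_\rho=\mu^{1+\rho}/G$, it reads
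$$\sum_y\widetilde W(y)^\alpha Q_\rho(y)^{1-\alpha}\ge G^\alpha.\tag{13}$$
Let $Q$ be the average of $Q_{\rho_1},\dots,Q_{\rho_J}$ and the uniform law on $\mathcal Y^\ell$.

*Step 2: Tilting one block.* Fix $\widetilde W\in\mathcal W$, and let $V$ range over the laws on its support. The function
$$g(\rho)\triangleq\min_V\{D(V\|\widetilde W)+\rho D(V\|Q)\}=-(1+\rho)\ln\sum_y\widetilde W(y)^\alpha Q(y)^{1-\alpha}$$
is nondecreasing. By (12) and (13), $g(\rho_j)\le\ell(E_0(\rho_j)+\epsilon)$. Rounding $\rho$ up to the grid gives $g(\rho)-\rho\ell R_1\le\ell\xi$ on $[0,J\epsilon]$.

The objective is continuous and convex in $V$ and affine in $\rho$, so the minimax theorem yields
$$\min_V\max_{0\le\rho\le J\epsilon}\big\{D(V\|\widetilde W)+\rho\,(D(V\|Q)-\ell R_1)\big\}\le\ell\xi.$$
Taking $\rho=0$ and $\rho=J\epsilon$, we see that a minimizer satisfies
$$D(V\|\widetilde W)\le\ell\xi,\qquad D(V\|Q)\le\ell R_2.\tag{14}$$

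*Step 3: Change of measure.* Pad a code of length $n$ with idle symbols to $k=\lceil n/\ell\rceil$ blocks. Given the message $m$ and the earlier output blocks, the law of the next block lies in $\mathcal W$, as in the proof of (9). Replace each such conditional law by a law satisfying (14). This defines a law $V_m$ on the whole output.

Under $V_m$, the variable $\ln(V_m/Q^k)$ is a sum of $k$ terms with conditional means at most $\ell R_2$. Their conditional second moments are bounded by a constant, since $Q$ has full support on a finite set. Fix $R_3\in(R_2,R)$. By Chebyshev's inequality, the probability that $\ln(V_m/Q^k)>nR_3$ tends to zero, uniformly in $m$ and in the code.

The decoding sets are disjoint. Hence the average probability of correct decoding under the laws $V_m$ is at most $o(1)+e^{nR_3}/M=o(1)$. Let $p_e$ be the true error probability of the code. The chain rule and data processing for the error event give
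$$k\ell\xi\ge(1-o(1))\ln(1/p_e)-\ln2.$$
Thus $\overline E(R)\le\xi$. The function $E_{\rm sp}$ is finite and convex on $(0,\infty)$, hence continuous. Letting $\epsilon\to0$ and $R_1\uparrow R$ finishes the proof. ∎

### B. Proof of Theorem 2: Reliability at All Rates

A noiseless channel has no false alarms, and its encoder knows the outputs. It therefore suffices to treat a channel with feedback and $W(y_0|0)=1$.

Fix $\rho$ with $E_0(\rho)>0$, and let $0<s<E_0(\rho)$. Choose $\ell$ so that $G\triangleq G_\ell(0)$ and $\theta\triangleq e^{s\ell}$ satisfy $\theta G<1$. Let $P$ and $\mu$ belong to an optimal ensemble.

The code works in blocks of $\ell$ slots. In each block it uses a strategy from level $0$ that reads only the arrivals and outputs of that block. This is always feasible, and it makes the blocks independent uses of the channel $u\mapsto W_u$.

Call a block *silent* if all its outputs equal $y_0$. Keeping only the silent term in (2) shows that some strategy $u^*$ produces a silent block with probability
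$$\beta\le G<1/\theta.\tag{15}$$
This inequality is the reason why rejecting false candidates does not reduce the exponent.

*Step 1: The code.* There are data blocks and test blocks. Draw strategies $U_j(m)$ independently from $P$, for all messages $m$ and all $j\ge1$. In the $j$th data block, the encoder of message $m$ uses $U_j(m)$. Let $\mathbf Y_j$ be the output of that block. Both terminals compute the scores
$$\Lambda_j(m')=\prod_{i=1}^j\frac{W_{U_i(m')}(\mathbf Y_i)^\alpha}{\mu(\mathbf Y_i)},\qquad m'\in[1:M].$$
After each data block, the messages whose scores have just reached $M$ for the first time are tested in increasing order.

- If the candidate is false, the encoder repeats $u^*$ until a block is not silent. The decoder then rejects the candidate.
- If the candidate is true, the encoder idles from then on.

When all these candidates have been rejected, the next data block is sent. At the deadline, the decoder outputs the candidate under test, if there is one.

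Since there are no false alarms, the true message is never rejected. Let $\nu$ be the number of blocks before its test begins. An error requires $\ell\nu>n$.

By independence of the blocks, we may generate an infinite sequence of data blocks in advance, together with an independent test length for each false message. By (15), such a length $L$ satisfies
$$\mathbb E\theta^L=\frac{\theta(1-\beta)}{1-\theta\beta}\triangleq K<\infty.$$

*Step 2: The true message.* Let $\sigma$ be the first $j$ with $\Lambda_j(m)\ge M$. Since $1-\alpha\rho=\alpha$, each factor of $\Lambda_j(m)^{-\rho}$ has mean
$$\sum_y\sum_uP(u)W_u(y)^\alpha\mu(y)^\rho=G.$$
The factors are independent, so Markov's inequality gives
$$P(\sigma>j)\le M^\rho G^j,\qquad\text{and hence}\qquad\mathbb E\theta^\sigma\le\frac{\theta M^\rho}{1-\theta G}.\tag{16}$$
No restriction on $\rho$ is needed here.

*Step 3: The false messages.* Condition on the strategies of the true message and on all data outputs. The scores of the false messages are then independent nonnegative martingales with mean one, by the definition of $\mu$. By the maximal inequality, each of them ever reaches $M$ with probability at most $1/M$. The number $Z$ of those that do so satisfies, under this conditioning,
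$$\mathbb EK^Z\le\Big(1+\frac{K-1}M\Big)^{M-1}\le e^{K-1}.$$
The variable $\sigma$ is fixed by the conditioning, and $\nu$ is at most $\sigma$ plus the lengths of $Z$ tests. Therefore
$$\mathbb E\theta^\nu\le K_1M^\rho,\qquad K_1\triangleq\frac{\theta e^{K-1}}{1-\theta G}.\tag{17}$$

By Markov's inequality, some codebook has error probability at most $K_1M^\rho e^{-sn}$. Thus $\underline E(R)\ge s-\rho R$. Letting $s\uparrow E_0(\rho)$ and optimizing over $\rho$ gives $\underline E(R)\ge E_{\rm sp}(R)$. Theorem 1 supplies the converse. ∎

### C. Proof of Theorem 3: Zero-Error Codes and Streaming

*Part (a).* We make two changes to the preceding code.

First, a test now gives an explicit answer in both cases. The encoder idles until $B$ nonzero arrivals have occurred during the test. It then sends a fixed non-idle symbol in the next odd slot of the test to accept, or in the next even slot to reject. The code stops upon acceptance, so it is zero-error.

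A test lasts at most two slots longer than a sum of $B$ independent geometric variables, each with tail $e^{-\lambda t}$. Since $s<E_0(\rho)\le\lambda$, its length $L$ in slots satisfies $\mathbb Ee^{sL}\le K$ for either answer, with a new finite constant $K$. Define $K_1$ as in (17) with this $K$.

Second, if no message has been accepted in the tests that follow data block $j_0$, all remaining messages are tested. The codebook is now finite, and both terminals are finite-state machines.

On the event $\sigma\le j_0$, the argument for (17) applies with one additional test. On its complement there are at most $M$ tests. By (16),
$$\mathbb Ee^{s\tau}\le KK_1M^\rho+K^M(\theta G)^{j_0}M^\rho\le(KK_1+1)M^\rho$$
for large $j_0$. Some codebook meets this bound on average over the messages. Start with $2M$ messages and use only the better half. This proves (a) with $K_0=2^{1+\rho}(KK_1+1)$.

*Part (b).* The code in (a) uses only energy harvested during its own run. Consecutive runs therefore have independent durations, given their messages. Fix $M$, and send $k=\lceil nR/\ln M\rceil$ packets in succession. The decoder declares an erasure if they have not all arrived by slot $n$.

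The erasure probability is at most $(K_0M^\rho)^ke^{-sn}$, which has exponent
$$s-\rho R-\frac{R\ln K_0}{\ln M}.$$
Choosing $\rho$, then $s$, then $M$ brings this arbitrarily close to $E(R)$. The work per slot does not depend on $n$.

*Part (c), achievability.* Let $\rho=\gamma/R$ and $\gamma<s<E_0(\rho)$. Take $M$ to be a power of two and put $\Delta=\ln M/R$. For large $M$,
$$K_0M^\rho e^{-s\Delta}=K_0e^{-(s-\gamma)\Delta}\le1/2.$$
Group the bits into packets of $\log_2M$ bits, and send them in order with the code in (a). Packet $i$ is available at time $\lceil i\Delta\rceil$ and is delivered at time
$$T_i=\max_{j\le i}\{\lceil j\Delta\rceil+\tau_j+\dots+\tau_i\}.$$
Bounding the maximum by a sum gives
$$\mathbb Ee^{s(T_i-i\Delta)}\le e^{s(1+\Delta)}\sum_{h\ge1}2^{-h}=e^{s(1+\Delta)}.$$
The last packet that contains a bit available by time $n-d$ has $i\Delta<n-d+\Delta$. It is undelivered at time $n$ with probability at most $e^{s(1+2\Delta)}e^{-sd}$.

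*Part (c), converse.* Suppose that $\gamma$ is achievable, and let $\rho<\gamma/R$. By time $n$ there are $M=2^{\lfloor nR/\ln2\rfloor}$ equally likely bit strings. Guess them in decreasing order of the length of their common prefix with the decoder's estimate. Let $\Gamma$ be the rank of the true string.

If the estimate is correct up to time $n-d$, then $\Gamma\le2e^{dR}$. Since $\rho R<\gamma$, the moment $\mathbb E\Gamma^\rho$ is bounded in $n$.

Arıkan's inequality [19] states that every guessing order based on $Y^n$ satisfies
$$\mathbb E\Gamma^\rho\ge(1+\ln M)^{-\rho}\sum_{y^n}\Big(\sum_mP(m,y^n)^\alpha\Big)^{1+\rho}.$$
The sum is at least $M^\rho G_n(0)\ge M^\rho e^{-nE_0(\rho)}$. Hence $\rho R\le E_0(\rho)\le E_0(\gamma/R)$. Letting $\rho\uparrow\gamma/R$ gives $\gamma\le E_0(\gamma/R)$. ∎

## VI. Dependence on the Battery Size

This section proves Theorem 5. Part (a) rests on two lemmas, in which $B$ and $\eta$ are fixed and $\rho\to\infty$.

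### A. An Explicit Low-Rate Code

We use the modulo encoding of [4], with a different modulus for each battery level.

**Lemma 3.** *There is an $\epsilon_+(\rho)$ with $\ln(1/\epsilon_+)=(1+o(1))\rho^B\ln\rho$ such that $E(R)\ge\lambda-\epsilon_+(\rho)-\rho R$ for all $R>0$.*

*Proof.* Let $D_1,\dots,D_B$ be powers of two, and place the message bits, followed by zeros, in a queue. At level $j\ge1$, let $z\in[0:D_j-1]$ represent the next $\log_2D_j$ bits. The encoder sends a $1$ in slot $i$, and removes these bits from the queue, exactly when
$$i\equiv j+Bz\pmod{BD_j}.$$
The decoder recovers $j$ from $i \bmod B$, and then recovers $z$.

Fix $\epsilon\in(0,1)$. If a sequence of $t$ arrivals delivers $L$ nats, define its *weight* as its probability times $e^{(\lambda-\epsilon)t-\rho L}$. A slot without an arrival then contributes a factor $e^{-\epsilon}$. Any slot, summed over its outcomes, contributes at most $e^{\lambda-\epsilon}$.

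Divide time into stages, each ending when a $1$ is sent or the level changes. A stage at level $j\ge1$ lasts at most $BD_j$ slots. Whatever its starting time and queue, the total weight of the ways to end it by rising to level $j+1$ is at most $a_j$. The total weight of the ways to end it with a $1$ is at most $d_j$. Here $d_0=a_B=0$, and
$$a_0=e^\lambda/\epsilon,\qquad d_B=e^{\lambda BD_B}D_B^{-\rho},$$
$$a_j=e^\lambda BD_j,\qquad d_j=e^\lambda D_j^{-\rho}\qquad(1\le j<B).$$

Suppose that $a_{j-1}d_j\le1/16$ for all $j\in[1:B]$. Put $h_0=1$ and $h_j=h_{j-1}/(4a_{j-1})$, which is a decreasing sequence. Sending a $1$ leads to level $j$ or $j-1$. Omitting terms with a zero coefficient, we have
$$a_jh_{j+1}+d_jh_{j-1}\le h_j/2.$$
Hence all sequences of $k$ complete stages have total weight at most $2^{-k}/h_B$. An incomplete stage of a given length has total weight at most $e^{\lambda BD_B}$.

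Let $L_n$ be the number of nats delivered by slot $n$. It follows that $\mathbb Ee^{(\lambda-\epsilon)n-\rho L_n}$ is bounded, uniformly in $n$ and the message. Markov's inequality gives $E(R)\ge\lambda-\epsilon-\rho R$.

It remains to choose the parameters. Take $D_B\in(\rho/2,\rho]$, so that $\ln(1/d_B)=\rho\ln\rho+O(\rho)$. For $j=B,\dots,2$, let $D_{j-1}$ be the largest power of two with $a_{j-1}d_j\le1/16$. Then
$$\ln(1/d_{j-1})=\rho\ln(1/d_j)+O(\rho).$$
Finally, take $\epsilon=\epsilon_+=16e^\lambda d_1$. These choices are admissible for large $\rho$ and give the stated asymptotics. ∎

### B. A Matching Upper Bound

**Lemma 4.** *There is an $\epsilon_-(\rho)>0$ with $\ln(1/\epsilon_-)=(1+o(1))\rho^B\ln\rho$ such that $E_0(\rho)\le\lambda-\epsilon_-(\rho)$.*

*Proof.* Let $v_n(j)$ be the minimum of $G$ from level $j$ when the output is $(X^n,A^n)$. Then $v_0(j)=1$, and $G_n(0)\ge v_n(0)$ by Lemma 1(b). Applying Lemma 1(e) to the first slot gives
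$$v_{n+1}(j)\ge\min_p\sum_xp(x)^{1+\rho}\big[r\,v_n(j-x)+\eta\,v_n(\min\{j-x+1,B\})\big],\tag{18}$$
where $p$ ranges over the laws on the feasible inputs.

For $\rho\ge\max\{1,\lambda\}$, define
$$\zeta_{B+1}=1,\qquad\zeta_j=r\Big(\frac{\lambda\zeta_{j+1}}{4\rho}\Big)^\rho\quad(1\le j\le B),\qquad\epsilon_-=\frac{\lambda\zeta_1}2.$$
Then $\zeta_1\le\dots\le\zeta_{B+1}$, and $\epsilon_-$ has the stated asymptotics. Put $z_0=1$ and $z_j=\zeta_jz_{j-1}$.

We claim that, with $z$ in place of $v_n$, the right side of (18) is at least $\omega\triangleq re^{\epsilon_-}z_j$. Induction then gives $v_n(j)\ge e^{-n(\lambda-\epsilon_-)}z_j$, which proves the lemma.

Let $b_0$ and $b_1$ be the brackets in (18) for $x=0$ and $x=1$. Convexity gives $r+\eta\zeta\ge re^{\lambda\zeta}$ on $[0,1]$, so
$$b_0=z_j(r+\eta\zeta_{j+1})\ge rz_je^{\lambda\zeta_{j+1}}\ge\omega\,e^{\lambda\zeta_{j+1}/2}.$$
This settles $j=0$, where only $x=0$ is feasible.

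For $j\ge1$, the minimum in (18) equals $(b_0^{-1/\rho}+b_1^{-1/\rho})^{-\rho}$. Since $b_1\ge rz_{j-1}$ and $re^{\epsilon_-}\le1$,
$$\Big(\frac\omega{b_0}\Big)^{1/\rho}+\Big(\frac\omega{b_1}\Big)^{1/\rho}\le e^{-\lambda\zeta_{j+1}/(2\rho)}+\frac{\lambda\zeta_{j+1}}{4\rho}\le1.$$
The last step uses $e^{-y}\le1-y/2$ on $[0,1]$. The claim follows. ∎

### C. Proof of Theorem 5

*Part (a).* Put $\rho^*=(B\ln(1/R)/\ln\ln(1/R))^{1/B}$. For each fixed $\kappa>0$, Lemmas 3 and 4 give
$$\epsilon_\pm(\kappa\rho^*)=R^{\kappa^B+o(1)}.$$
For $\kappa>1$, Lemma 3 therefore yields $E(R)\ge\lambda-\kappa\rho^*R-o(R)$.

Now let $\kappa<1$. If $\rho\ge\kappa\rho^*$, then $E_0(\rho)-\rho R\le\lambda-\kappa\rho^*R$. If $\rho<\kappa\rho^*$, monotonicity and Lemma 4 give, for small $R$,
$$E_0(\rho)\le\lambda-R^{\kappa^B+o(1)}\le\lambda-\rho^*R.$$
Thus $E(R)=E_{\rm sp}(R)\le\lambda-\kappa\rho^*R$. Letting $\kappa\to1$ from both sides proves (a).

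*Part (b).* Apply Lemma 1(d) to the words with at most $qn$ ones. There are at most $e^{nR}$ of them. Every strategy produces one of them whenever at most $qn$ units arrive, an event of probability $e^{-nD(q\|\eta)+o(n)}$. Hence $E_0(\rho)\le D(q\|\eta)+\rho R$, and $E(R)\le D(q\|\eta)$ for every $B$.

For the lower bound, use blocks of $\ell=\lfloor B/2\rfloor$ slots. In each block, send a word of weight $w$, the smaller of $\lfloor\ell/2\rfloor$ and the number of arrivals in the previous block. This is feasible: the battery retains those arrivals unless it overflows, and after an overflow it ends the block with at least $\ell$ units.

The decoder sees $w$, so the block carries $\lfloor\log_2\binom\ell w\rfloor$ bits without error. After the first block, these amounts are i.i.d. The Chernoff bound and the method of types give
$$\liminf_{B\to\infty}E(R)\ge\min_{0\le p\le1}\big\{D(p\|\eta)+\rho H(\min\{p,1/2\})\big\}-\rho R.$$
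Choose
$$\rho=1-\frac{\ln(r/\eta)}{\ln((1-q)/q)}\in(0,1].$$
The expression in braces is convex on $[0,1/2]$, stationary at $p=q$, and increasing on $[1/2,1]$. The lower bound therefore equals $D(q\|\eta)$. ∎

## VII. Conclusion

Under i.i.d. arrivals, the sphere-packing exponent is the reliability function of the noiseless finite-battery EH channels of Section II at every rate. The encoder's knowledge of the outputs, used in [5] to compute capacity, also yields codes with the optimal exponent. With a feedback link, the same exponent formula holds for every DMC without false alarms.

Two questions remain open. For $B\ge2$, the bounds (4) determine $E_0$ to any precision, but we do not have programs of polynomial size like those of Theorem 4. For channels with false alarms, including the binary symmetric channel, and for noisy channels without feedback, we prove only the bounds (5).

## Appendix: Proof of Lemma 1

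(a) The quantity $\mu(y)^{1/\alpha}$ is the power mean of order $\alpha$ of the numbers $W_u(y)$. It is nondecreasing in $\alpha$, and at $\alpha=1$ it sums to one over $y$.

(b) The power mean of order $\alpha\le1$ is superadditive on nonnegative vectors, which gives the first inequality. Subadditivity of $t\mapsto t^\alpha$ gives $\mu(y)\le\sum_z\mu(y,z)$, and Hölder's inequality then gives the second.

(c) If $W_u=\sum_k\pi_u(k)W'_k$, concavity gives $W_u(y)^\alpha\ge\sum_k\pi_u(k)W'_k(y)^\alpha$. Use the ensemble $P'(k)=\sum_uP(u)\pi_u(k)$.

(d) Subadditivity gives $\sum_{y\in\mathcal D}\mu(y)\ge\delta^\alpha$. Apply Hölder's inequality on $\mathcal D$.

(e) For $\mu(y)>0$, put $P_y(u)=P(u)W_u(y)^\alpha/\mu(y)$. Then
$$\mu(y,z)=\mu(y)\sum_uP_y(u)W_u(z|y)^\alpha.$$
Raise this to the power $1+\rho$, sum over $z$, and apply (c). ∎
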